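# Limits of Effective Secrecy for Broadcast Channels Whose Eavesdroppers Also Decode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effective secrecy requires that an eavesdropper learn neither the message nor whether the sender is active. On a broadcast channel with two confidential messages, each eavesdropper must also decode a message of its own. We study this conflict for discrete memoryless channels with an i.i.d. idle signal, stochastic encoders and no shared key.

Suppose that one receiver has an output letter that every input can produce. At every interior point of the region achievable under the normalized criterion, the least unnormalized divergence then has order $\sqrt{n\ln(1/\epsilon)}$. Here $n$ is the blocklength and $\epsilon$ is the error probability, with $e^{-\gamma n}\le\epsilon\le1/8$ for some $\gamma>0$. If all transition probabilities of a receiver are positive, not even one bit can be sent to it with effective secrecy. For an arbitrary discrete memoryless channel we determine the largest rate that is undetectable at the decoder's own output. This gives the effective secrecy capacity region of a class of broadcast channels that includes deterministic, erasure and strictly positive ones.

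## I. Introduction

The wiretap channel of Wyner [1] was generalized by Csiszár and Körner [2] to a broadcast channel in which the eavesdropper also decodes a common message. Liu, Marić, Spasojević and Yates [3] gave an inner bound for two confidential messages, each hidden from the other receiver. These works normalize the leakage by the blocklength. For the wiretap channel, the normalization can be removed without loss of rate [4].

Hou and Kramer [5] introduced *effective secrecy*. It adds *stealth*: the eavesdropper's observation must be close, in unnormalized divergence, to what an idle sender produces. They showed that this costs no rate on the wiretap channel if the idle signal is chosen suitably, and they stated the same for the model of [2]. Bjelaković, Mohammadi and Stańczak [6] used their method to extend the bound of [3] to strong secrecy; see [7] for quantum outputs. Stealth in [6] is conditioned on the eavesdropper's own codeword, so it does not conceal that the sender is active.

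We ask whether the unconditioned criterion can be met when the eavesdropper decodes. Decoding need not imply detection, since a decoder returns a message on every observation. On a noiseless channel, uniform messages look exactly like uniform idle symbols. On a noisy channel, a stochastic encoder can try to fill each decoding set evenly. We obtain four results.

1. The normalization can be lowered from $n$ to any order above $\sqrt n$ without loss of rate. It cannot be lowered further if some output letter can be produced by every input (Theorem 1).
2. If all transition probabilities are positive, a long message of $k$ nats costs a divergence of order at least $\sqrt k$, whatever the blocklength (Theorem 2). Consequently [5, Theorem 2] fails with an i.i.d. reference distribution.
3. For every discrete memoryless channel, the largest rate that is undetectable at its own output is the entropy of a partition of the output alphabet. Under a regularity condition this gives the whole effective secrecy region (Theorem 3).
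4. On a wiretap channel with positive transition probabilities, keyless stealth at a positive rate is possible only if effective secrecy is (Theorem 4).

The closest earlier results are *upper* bounds on the output divergence of good codes [8], [9]. For deterministic encoders, a gap of order $\sqrt n$ is suggested by second-order results on resolvability [10]. Our lower bounds cover all stochastic encoders. The keyless schemes of [11], [12] assume a receiver strictly better than the warden, and Theorem 4 includes the case of equality. Deterministic broadcast channels under secrecy alone are treated in [13].

Our coding scheme uses the random binning method of [14] and the divergence estimate of [5]. The converse of Theorem 1 uses hypercontractivity much as Bogdanov and Mossel [15] do for common randomness. Theorem 3 involves the common part of Gács and Körner [16]. Theorem 2 rests on an inequality of the type conjectured by Talagrand [17]. Such inequalities were proved for Gaussian space in [18], [19], for the Boolean cube in [20], [21], by martingales in [22], and for finite-state semigroups in [23]. We prove the version that we need and claim no novelty for it.

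### A. Notation

All alphabets are finite and logarithms are natural. We write $\|P-Q\|$ for half the $\ell_1$ distance, $h$ for the binary entropy, and $y_{\sim i}$ for $y^n$ without its $i$th letter. An *output law* of a channel $K$ is a mixture of its rows. A channel has a *positive column* if some $y_*$ satisfies $K(y_*|x)>0$ for all $x$.

By coupling and Fano's inequality, two laws at distance $\nu$ on a set of size $N$ satisfy
$$|H(P)-H(Q)|\le \nu\ln N+h(\nu). \tag{1}$$

## II. System Model

Consider a discrete memoryless broadcast channel with marginals $K_1(y_1|x)$ and $K_2(y_2|x)$. An idle sender transmits i.i.d. letters with law $Q_X$. Receiver $t\in\{1,2\}$ then observes $Q_t^n$, where $Q_t=Q_XK_t$.

We assume that $Q_1$ and $Q_2$ have full support. An input that can leave their supports causes infinite divergence and may be deleted. Put
$$\mathcal P^*=\{P_X:\ P_XK_1=Q_1,\ P_XK_2=Q_2\}.$$

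The messages $W_1,W_2$ are independent and uniform on sets of sizes $M_1,M_2$. A code consists of a stochastic encoder $f(x^n|m_1,m_2)$ and decoders $g_t(y_t^n)$. There is no shared key. Let $P_e$ be the probability that at least one decoder errs. The leakage is
$$\Gamma=I(W_1;Y_2^n|W_2)+I(W_2;Y_1^n|W_1).$$
Applying the criterion of [5] to each message gives
$$
\begin{aligned}
\Delta&=D(P_{W_1Y_2^n}\|P_{W_1}Q_2^n)+D(P_{W_2Y_1^n}\|P_{W_2}Q_1^n)\\
&=I(W_1;Y_2^n)+I(W_2;Y_1^n)+\sum_{t=1}^2D(P_{Y_t^n}\|Q_t^n).
\end{aligned}\tag{2}
$$
The two mutual informations in (2) sum to at most $\Gamma$.

**Definition 1.** A nonnegative pair $(R_1,R_2)$ belongs to $\mathcal C_{\rm eff}$ if some sequence of codes satisfies $\liminf\frac1n\ln M_t\ge R_t$, $P_e\to0$ and $\Delta\to0$. The region $\mathcal C_{\rm weak}$ is defined in the same way with $\Delta/n\to0$.

**Remark 1.** Averaging over the other message turns a broadcast code into a *single-user code* for $K_t$, with a uniform message and a stochastic encoder. Since $\Delta\ge D(P_{Y_t^n}\|Q_t^n)$, lower bounds for single-user codes apply to $\Delta$.

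## III. Effective Secrecy for Broadcast Channels

The following theorem does not require a formula for $\mathcal C_{\rm weak}$.

**Theorem 1.** Let $(R_1,R_2)$ be an interior point of $\mathcal C_{\rm weak}\subset\mathbb R^2$. There are constants $c,C,\gamma>0$ such that the following holds for all large $n$ and all $\epsilon\in[e^{-\gamma n},1/8]$.

(a) Some code with $M_t\ge e^{nR_t}$ and $P_e\le\epsilon$ satisfies
$$\Gamma\le e^{-\gamma n},\qquad \Delta\le C\sqrt{n\ln(1/\epsilon)}.$$

(b) If $K_1$ or $K_2$ has a positive column, every code with $M_t\ge e^{nR_t}$ and $P_e\le\epsilon$ satisfies
$$\Delta\ge c\sqrt{n\ln(1/\epsilon)}.$$

*Proof.* Subsections A–C prove (a) for a single-letter region. Subsection D extends it to $\mathcal C_{\rm weak}$, and Subsection E proves (b). Throughout, $\ell=\ln(1/\epsilon)$.

### A. Coding Scheme

Fix $P_{UV_1V_2X}$ with $P_X\in\mathcal P^*$. Put $S_t=(U,V_t)$ and $\rho=\min_tH(U|Y_t)$. Assume that
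$$
\begin{aligned}
R_1&<H(S_1|S_2,Y_2)-H(S_1|Y_1)+\rho,\\
R_2&<H(S_2|S_1,Y_1)-H(S_2|Y_2)+\rho.
\end{aligned}\tag{3}
$$
For constant $U$ these are the rate constraints of [3].

Let $P$ be the law of $n$ independent copies of all these variables. Let $s>0$ be a parameter. Draw independent, uniformly random maps that assign

- to $U^n$ an index $F_0$ with $N_0=\lceil e^{n\rho}\rceil$ values;
- to $S_t^n$ an index $F_t$ with $N_t=\lceil e^{n(H(S_t|Y_t)-\rho)+2s}\rceil$ values;
- to $S_t^n$ an index $W_t$ with $M_t=\lceil e^{nR_t}\rceil$ values.

A choice of the maps and a value $\phi$ of $F=(F_0,F_1,F_2)$ define a code. Both are public.

*Encoding.* Given $(m_1,m_2)$, draw $X^n$ from $P(\cdot\,|W_1=m_1,W_2=m_2,F=\phi)$. If the condition has probability zero, send any sequence.

*Decoding.* Receiver $t$ looks for a unique pair $(u^n,v_t^n)$ whose indices $F_0,F_t$ agree with $\phi$ and for which
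$$
\begin{aligned}
-\ln P(u^n,v_t^n|y_t^n)&\le nH(S_t|Y_t)+s,\\
-\ln P(v_t^n|u^n,y_t^n)&\le nH(V_t|U,Y_t)+s.
\end{aligned}\tag{4}
$$
It outputs the index $W_t$ of this pair.

We first analyze the scheme under $P$ and then pass to uniform messages.

### B. Error Analysis

By Hoeffding's inequality, the true pair violates (4) with probability at most $2e^{-as^2/n}$, for a constant $a>0$.

At most $e^{nH(S_t|Y_t)+s}$ pairs satisfy (4). Each pair with a wrong $u^n$ has the correct indices with probability $1/(N_0N_t)$.

At most $e^{nH(V_t|U,Y_t)+s}$ pairs with the true $u^n$ satisfy (4). Each wrong one has the correct index with probability $1/N_t$.

Since $H(S_t|Y_t)-\rho\ge H(V_t|U,Y_t)$, the total error probability under $P$, averaged over the maps, is at most
$$4e^{-as^2/n}+4e^{-s}. \tag{5}$$

### C. Secrecy and Stealth Criterion

For fixed maps define
$$\xi_1=\ln(M_1N_1)-H(W_1,F_1|S_2^n,Y_2^n)\ge0,$$
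and define $\xi_2$ symmetrically. Any other sequence has the same indices $(W_1,F_1)$ as $S_1^n$ with probability $1/(M_1N_1)$. Jensen's inequality over the maps therefore gives
$$\mathbb E\,\xi_1\le\mathbb E\ln\bigl(1+M_1N_1P(S_1^n|S_2^n,Y_2^n)\bigr).$$
Apply $\ln(1+x)\le x^\theta/\theta$ with small $\theta>0$. By (3), there is $\beta>0$ such that
$$\mathbb E\,\xi_t\le e^{-\beta n}\qquad\text{for } s\le\beta n \text{ and large } n. \tag{6}$$
The indices $W_2,F_0,F_2$ are functions of $S_2^n$. Hence
$$I(W_1;Y_2^n|W_2,F)\le\xi_1,\qquad I(F_1;Y_2^n|F_0,F_2)\le\xi_1. \tag{7}$$

Next, $I(F_0,F_2;Y_2^n)\le\ln(N_0N_2)-H(F_0,F_2|Y_2^n)$. The same use of Jensen's inequality bounds the mean of the right side by
$$\mathbb E\ln\bigl(1+N_0P(U^n|Y_2^n)+N_0N_2P(S_2^n|Y_2^n)\bigr).$$
The logarithms of the last two summands have means at most $\ln2$ and $2s+\ln4$, and standard deviations $O(\sqrt n)$. Using $\ln(1+x+y)\le\ln3+(\ln x)^++(\ln y)^+$ and (7), we obtain
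$$\mathbb E\,D(P_{Y_2^n|F}\|Q_2^n|P_F)=\mathbb E\,I(F;Y_2^n)\le2s+O(\sqrt n). \tag{8}$$
The equality holds because $P_{Y_2^n}=Q_2^n$. Symmetric bounds hold for the other receiver.

Let $\tilde P$ be the law obtained by drawing $F$ from $P_F$ and running the code with uniform messages. Let $\nu$ be its distance from $P$ on $(F,W_1,W_2,X^n,Y_1^n,Y_2^n)$. This equals the distance between the two laws of $(F,W_1,W_2)$. Under $P$,
$$
\begin{aligned}
H(W_1,F_1,W_2,F_2|F_0)&\ge H(W_2,F_2|U^n)+H(W_1,F_1|S_2^n)\\
&\ge\ln(M_1N_1M_2N_2)-\xi_1-\xi_2.
\end{aligned}
$$
Thus $\ln(M_1M_2)-H(W_1,W_2|F)\le\xi_1+\xi_2$. Pinsker's inequality gives $\mathbb E\nu\le e^{-\beta n/2}$.

Passing from $P$ to $\tilde P$ changes the error probability by at most $\nu$. All alphabets have size $e^{O(n)}$, and $|\ln Q_t^n|=O(n)$. By (1), the leakage in (7) and the divergence in (8) change by $O(n\sqrt\nu)$, whose mean is $O(ne^{-\beta n/4})$.

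Choose
$$s=B\sqrt{n\ell},\qquad B=\max\{4,2/\sqrt a\},\qquad \gamma=\min\{1,\beta/8,(\beta/B)^2\}.$$
Then $B\ell\le s\le\beta n$. By (5), the mean error probability is at most $9\epsilon^4\le\epsilon/4$.

By Markov's inequality, for some maps and some $\phi$, each of $P_e$, $\Gamma$ and $\sum_tD(P_{Y_t^n}\|Q_t^n)$ is at most four times its mean. Together with (2), this proves (a) under (3).

### D. Extension to the Whole Weak Region

Take codes of length $b\to\infty$ with $P_e\to0$ and $\Delta=o(b)$, whose rates exceed $R_1,R_2$ by a fixed margin. Fano's inequality and (2) give
$$H(W_1|Y_1^b)=o(b),\qquad H(W_1|W_2,Y_2^b)=\ln M_1-o(b), \tag{9}$$
and the symmetric relations. We modify these codes so that their outputs are exactly i.i.d.

Under $Q_t^b$, any fixed deviation of the output type from $Q_t$ has exponentially small probability. Since $D(P_{Y_t^b}\|Q_t^b)=o(b)$, data processing shows that the type of $Y_t^b$ tends to $Q_t$ in probability. It follows that
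$$H(Y_t^b)=bH(Q_t)+o(b). \tag{10}$$
Let $T$ be the type of $X^b$. By the law of large numbers $TK_t\to Q_t$ in probability. By compactness, the distance from $T$ to $\mathcal P^*$ tends to zero in probability.

Let $P_T\in\mathcal P^*$ be nearest to $T$. Draw $T'$ as the type of a fresh sample from $P_T^b$. Change $b\|T-T'\|$ letters of $X^b$ to obtain a sequence $\tilde X^b$ of type $T'$.

On average $o(b)$ letters change. The corresponding output $\tilde Y_t^b$ can therefore be coupled with $Y_t^b$ so that they differ in $o(b)$ positions on average. Letterwise application of Fano's inequality shows that $H(\tilde Y_t^b|Y_t^b)$ and $H(Y_t^b|\tilde Y_t^b)$ are $o(b)$. Thus (9) and (10) also hold for $\tilde Y_t^b$.

Let $U$ be an independent uniform permutation of the $b$ positions. Put $X'=U(\tilde X^b)$ and $V_t=W_t$. Given $T$, the law of $X'$ is $P_T^b$. Its outputs $Y_t'$ therefore have exactly the laws $Q_t^b$. Moreover,
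$$I(U;Y_t')=bH(Q_t)-H(\tilde Y_t^b)=o(b).$$
For the $b$-fold channel we now have
$$\rho=H(U)-o(b),\quad H(S_1|Y_1')\le H(U)+o(b),\quad H(S_1|S_2,Y_2')=\ln M_1-o(b),$$
and the symmetric relations. The right sides of (3) are thus at least $\ln M_t-o(b)$, which exceeds $bR_t$ for large $b$.

Fix such a $b$ and apply Subsections A–C to the $b$-fold channel, at rates slightly above $bR_t$. Fill any remaining positions with idle letters. After adjusting $C$ and $\gamma$, this proves (a).

### E. Converse

The detector overwrites about $\sqrt{n\ell}$ random letters and decodes again. If a message was sent, the decision usually stays the same. If the sender was idle, a decision that carries many nats almost never does.

We use the following consequence of hypercontractivity [24]. Let $\mathsf Q$ be a product law whose factors have all atoms at least $q>0$. Let $Y^n\sim\mathsf Q$, and obtain $\hat Y^n$ by resampling each letter independently with probability $p$. There is $\alpha=\alpha(q)\in(0,1/2]$ such that every set $A$ satisfies
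$$\Pr(Y^n\in A,\hat Y^n\in A)\le\mathsf Q(A)^{2/(1+(1-p)^{2\alpha})}\le\mathsf Q(A)^{1+\alpha p}. \tag{11}$$

**Lemma 1.** Suppose that $K(y_*|x)\ge\omega>0$ for all $x$, and let $\mathsf Q$ be as above. Let $e^{-n}\le\epsilon\le1/8$. Every single-user code for $K$ with $M>8$ messages and error probability at most $\epsilon$ satisfies
$$D(P_{Y^n}\|\mathsf Q)\ge\frac\alpha8\sqrt{\frac{\omega\ln(1/\epsilon)}{3n}}\,\ln\frac M8-\ln2.$$

*Proof.* Put $p=\sqrt{\omega\ell/(3n)}$. Let $J$ contain each position independently with probability $p$. Obtain $Z^n$ from $Y^n$ by writing $y_*$ in the positions of $J$.

Under the code, $Z^n$ is the output of the channel $K'=(1-p)K+p\delta_{y_*}$, for which
$$\sum_y\frac{K'(y|x)^2}{K(y|x)}=1-p^2+\frac{p^2}{K(y_*|x)}\le e^{p^2/\omega}.$$
Let $W$ be the message and $g$ the decoder. The Cauchy–Schwarz inequality gives
$$\Pr(g(Z^n)\ne W)\le\sqrt{\epsilon\, e^{np^2/\omega}}=\epsilon^{1/3}\le\tfrac12.$$

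Let $A_m=g^{-1}(m)$, and call $m$ *light* if $\mathsf Q(A_m)\le8/M$. Fewer than $M/8$ messages are not light. Let $\mathcal E$ be the event that $g(Y^n)$ and $g(Z^n)$ are the same light message. Under the code,
$$\Pr(\mathcal E)\ge1-\tfrac18-\tfrac12-\tfrac18=\tfrac14.$$

Now let $Y^n\sim\mathsf Q$, and put $p_m=\Pr(Y^n\in A_m|J,Y_{J^c})$. Then $\mathbb E\,p_m^2$ is the left side of (11) for $A=A_m$. Since $Z^n$ is a function of $(J,Y_{J^c})$,
$$\Pr{}_{\mathsf Q}(\mathcal E)\le\mathbb E\max_{m\ \rm light}p_m\le\Bigl(\sum_{m\ \rm light}\mathbb E\,p_m^2\Bigr)^{1/2}\le\Bigl(\frac8M\Bigr)^{\alpha p/2}.$$
By data processing, $D(P_{Y^n}\|\mathsf Q)\ge\frac14\ln(1/\Pr_{\mathsf Q}(\mathcal E))-\ln2$. ∎

Apply Lemma 1 to the receiver with a positive column, with $\mathsf Q=Q_t^n$. Both rates of an interior point are positive, so (b) follows. This completes the proof of Theorem 1. ∎

**Remark 2.** Let $X$ consist of two bits, and let receiver $t$ observe bit $t$ through a binary symmetric channel with crossover probability $p\in(0,1/2)$. Let $Q_X$ be uniform. By (3), $\mathcal C_{\rm weak}$ is the full square $[0,\ln2-h(p)]^2$, and it is achieved with strong secrecy. By Lemma 1, $\mathcal C_{\rm eff}=\{(0,0)\}$.

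## IV. A Bound Independent of the Blocklength

Lemma 1 leaves open whether a short message can be hidden in a very long block. For positive channels it cannot.

**Theorem 2.** Let all entries of $K$ be at least $\omega>0$, and let $Q$ be an output law of $K$. Consider a single-user code of any length $n$, with $M$ messages and error probability $\epsilon$. Put $k=\ln M$ and $\delta=\|P_{Y^n}-Q^n\|$. If $k\ge3$, then
$$\epsilon+\delta\ge1-\frac{4\ln k}{\omega^2\sqrt k}, \tag{12}$$
$$D(P_{Y^n}\|Q^n)\ge\frac{\omega^2(1-\epsilon)^2}{16}\sqrt k-\frac12\ln k-1. \tag{13}$$
Moreover, there is $\kappa(\omega)>0$ such that $\epsilon+\delta\ge\kappa(\omega)$ whenever $M\ge2$.

Reliability forces the likelihood ratio of a message against $Q^n$ to be at least about $M$. Stealth forces it to be at most about $M$. The following Talagrand-type inequality rules out this concentration.

**Lemma 2.** Let $K$ and $Q$ be as in Theorem 2. Let $X^n$ have any law, and put $L=P_{Y^n}/Q^n$. For $\eta\ge4$,
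$$\eta\,Q^n(L>\eta)\le\frac{2}{\omega^2\sqrt{\ln\eta}}.$$

*Proof.* Let $A=\{L>\eta\}$ and $\pi=Q^n(A)$. We may assume $\pi>0$. By Markov's inequality, $\lambda=\ln(1/\pi)\ge\ln\eta$.

Put $r_i(y)=Q^n(A|y^{i-1},y)/Q^n(A|y^{i-1})$, with $r_i\equiv1$ if the denominator vanishes. Let $a_i$ maximize $r_i$, let $b_i$ minimize it, and put $v_i=r_i(a_i)-r_i(b_i)$. These quantities depend only on $y^{i-1}$.

Under $Q$, the function $r_i$ has mean $1$ and second moment at most $1+v_i^2$. Hence $\prod_i r_i(Y_i)^2e^{-v_i^2}$ has mean at most $1$ under $Q^n$. On $A$ we have $\prod_ir_i(Y_i)=1/\pi$, and so
$$\mathbb E_Q\bigl[e^{-\sum_iv_i^2}\,\big|\,A\bigr]\le\pi.$$
Since $e^{-\lambda}=\pi$, Jensen's inequality gives
$$\mathbb E_Q\Bigl[\min\Bigl\{\lambda,\sum_iv_i^2\Bigr\}\,\Big|\,A\Bigr]\ge\lambda-\ln2. \tag{14}$$
Choose $u_i\in[0,v_i]$, depending only on $y^{i-1}$, so that for every $i$
$$\sum_{j\le i}u_jv_j=\min\Bigl\{\lambda,\sum_{j\le i}v_j^2\Bigr\}.$$
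Then $\sum_iu_i^2\le\lambda$.

Let $y^{i,+}$ and $y^{i,-}$ be $y^n$ with its $i$th letter replaced by $a_i$ and by $b_i$. Put $d_i=\mathbb 1_A(y^{i,+})-\mathbb 1_A(y^{i,-})$. If $d_i=1$ then $L(y^{i,+})>\eta$, and if $d_i=-1$ then $L(y^{i,+})\le\eta$. Thus
$$\eta\,d_i\le L(y^{i,+})\,d_i. \tag{15}$$
We multiply (15) by $u_i$, take expectations under $Q^n$ and sum over $i$.

On the left, conditioning on $Y^{i-1}$ gives $\mathbb E_Q[u_id_i]=\mathbb E_Q[u_iv_i\mathbb 1_A]$. By (14), the left sides sum to at least $\eta\pi(\lambda-\ln2)$.

On the right, expand $P_{Y^n}$ as a sum over $x^n$. This gives
$$\mathbb E_Q[u_iL(Y^{i,+})d_i]=\mathbb E_P[\mathbb 1_A(Y^n)\,u_i\zeta_i],$$
where $P$ is the joint law of $(X^n,Y^n)$ and
$$\zeta_i=\frac{K(a_i|X_i)}{Q(a_i)}\left(\frac{\mathbb 1\{Y_i=a_i\}}{K(a_i|X_i)}-\frac{\mathbb 1\{Y_i=b_i\}}{K(b_i|X_i)}\right).$$
We have $|\zeta_i|\le\omega^{-2}$ and $\mathbb E_P[\zeta_i|X^n,Y^{i-1}]=0$. The terms $u_i\zeta_i$ are therefore orthogonal. By the Cauchy–Schwarz inequality, the right sides sum to at most $\omega^{-2}\sqrt\lambda$.

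Since $\lambda-\ln2\ge\lambda/2$, we obtain $\eta\pi\le2\omega^{-2}/\sqrt\lambda$. ∎

*Proof of Theorem 2.* Let $L_m=P_{Y^n|W=m}/Q^n$ and $\bar L=\frac1M\sum_mL_m$. Define
$$\Theta(z)=\frac1M\sum_m\mathbb E_Q(L_m-e^z)^+.$$
This function is absolutely continuous. By Lemma 2, for almost every $z\ge\ln4$,
$$-\Theta'(z)=\frac1M\sum_me^zQ^n(L_m>e^z)\le\frac2{\omega^2\sqrt z}. \tag{16}$$

The decoding sets are disjoint, so $1-\epsilon\le\Theta(z)+e^z/M$. Take $z=k-\ln k\ge k/2$ and integrate (16) up to $k+w$, where $w\ge0$. Absorbing the term $1/k$ gives
$$\Theta(k+w)\ge1-\epsilon-\frac{4(w+\ln k)}{\omega^2\sqrt k}.$$
The function $x\mapsto(x-Me^w)^+$ is superadditive on $[0,\infty)$. Therefore
$$\mathbb E_Q(\bar L-e^w)^+\ge\Theta(k+w).$$
For $w=0$ the left side equals $\delta$, which proves (12).

Since $x\ln x\ge-1$, we also have
$$D(P_{Y^n}\|Q^n)\ge wP_{Y^n}(\bar L>e^w)-1\ge w\,\Theta(k+w)-1.$$
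The choice $w=\omega^2(1-\epsilon)\sqrt k/8$ proves (13).

Finally, let $M\ge2$ and use the code $j$ times independently. The error probability is then at most $j\epsilon$, and the distance from $Q^{jn}$ is at most $j\delta$. For a sufficiently large $j=j(\omega)$, inequality (12) gives $j(\epsilon+\delta)\ge1/2$. ∎

**Remark 3.** Theorem 2 of [5], whose proof is omitted there, states that the whole region of [2] is achievable with effective secrecy. That region contains positive common rates whenever both channels have positive capacity. However, the eavesdropper decodes the common message. If its channel has positive entries and the reference distribution is i.i.d., as in [5, Eq. (8)], then (12) forces the common rate to be zero for every choice of $Q_X$. The wiretap theorem of [5] and the conditional criterion of [6] are not affected.

## V. Capacity under Exact Stealth

Channels with zeros may allow a positive rate with vanishing divergence. We now determine that rate.

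**Definition 2.** Let $Q$ be an output law of $K$ with full support. A *tiling* of $(K,Q)$ is a partition of the output alphabet such that $Q(\cdot|B)$ is an output law of $K$ for every cell $B$. Put
$$\tau(K,Q)=\max_{\rm tilings}\ \sum_BQ(B)\ln\frac1{Q(B)}.$$

Join two outputs if some input can produce both. The connected classes are the *components* of $K$. We call $(K,Q)$ *regular* if no tiling splits a component. Let $T_t$ denote the component of $Y_t$. It is a function of $Y_t$ and also a function of $X$.

**Theorem 3.**

(a) For every $(K,Q)$ as in Definition 2, the largest rate of single-user codes with vanishing error probability and $D(P_{Y^n}\|Q^n)\to0$ is $\tau(K,Q)$. In particular, every point of $\mathcal C_{\rm eff}$ satisfies $R_t\le\tau(K_t,Q_t)$.

(b) If $(K_1,Q_1)$ and $(K_2,Q_2)$ are regular, then
$$\mathcal C_{\rm eff}=\bigcup_{P_X\in\mathcal P^*}[0,H(T_1|Y_2)]\times[0,H(T_2|Y_1)].$$

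**Remark 4.** Regularity holds if each component contains an output that all inputs of that component can produce. Every cell that meets the component must then contain this output, so only one cell meets it. This covers deterministic channels, erasure channels and channels with positive entries.

Regularity also holds if the distinct rows of $K$ are linearly independent and $Q_X$ has full support. Every row must then occur in the mixture that represents some $Q(\cdot|B)$, so its support lies in one cell.

*Proof of Theorem 3.* We prove achievability and then the converse.

### A. Achievability

For (b), fix $P_X\in\mathcal P^*$ and use the scheme of Section III-A with $S_t=T_t$ and no index $F$. Receiver $t$ reads $T_t^n$ from its output. Under $P$ there are no errors, and the outputs have exactly the laws $Q_t^n$.

The bound (6) holds if $R_1<H(T_1|Y_2)$ and $R_2<H(T_2|Y_1)$. If one of these entropies is zero, take $M_t=1$ for that user. Passing to uniform messages as in Section III-C leaves $P_e$ and $\Delta$ exponentially small.

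For (a), take an optimal tiling. Draw a cell $T$ with probability $Q(T)$, and then an input whose output law is $Q(\cdot|T)$. The output has law $Q$ and determines $T$. The same construction with one message achieves every rate below $H(T)=\tau(K,Q)$. Boundary rates follow by a diagonal argument.

### B. Converse

For (a), let $P$ be the law of $(W,Y^n)$ under the code. Let $\hat P$ be the law of $(g(Y^n),Y^n)$ under $Q^n$. Then
$$\nu:=\|P-\hat P\|\le\Pr(g(Y^n)\ne W)+\|P_{Y^n}-Q^n\|\to0.$$

Fix $i$. For each $y_{\sim i}$, let $\Pi_i(y_{\sim i})$ partition the values of $y_i$ according to the decoded message. Put $Z=(W,Y_{\sim i})$.

Under $\hat P$, the conditional law of $Y_i$ given $Z$ is $Q(\cdot|B)$ for a cell $B$ of $\Pi_i$. Under $P$ it is an output law of $K$, because $Z-X_i-Y_i$ is a Markov chain. We define it to be $Q$ where $P_Z$ vanishes. By the triangle inequality,
$$\mathbb E_{\hat P}\|\hat P_{Y_i|Z}-P_{Y_i|Z}\|\le\|\hat P-P\|+\|\hat P_Z-P_Z\|\le2\nu.$$

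There are finitely many sets $B$, and the output laws form a closed set. Hence there is $d>0$ such that each $Q(\cdot|B)$ either is an output law or has distance at least $d$ from all of them. Every cell has probability at least $q=\min_yQ(y)$. It follows that, for every $i$,
$$Q^n(\Pi_i\text{ is not a tiling})\le\frac{2\nu}{dq}. \tag{17}$$

Under $\hat P$ the letters are independent and determine $W$. Therefore
$$H_{\hat P}(W)=\sum_iI_{\hat P}(W;Y_i|Y^{i-1})\le\sum_iI_{\hat P}(W;Y_i|Y_{\sim i})=\sum_iH_{\hat P}(W|Y_{\sim i}).$$
The $i$th term on the right is the mean entropy of the partition $\Pi_i$. By (17), the sum is at most $n\tau(K,Q)+o(n)$. By (1), $H_{\hat P}(W)\ge(1-\nu)\ln M-\ln2$. This proves (a).

For (b), apply this argument to receiver 1. Under $\hat P$ the letters remain independent given $T_1^n$, so
$$H_{\hat P}(W_1|T_1^n)\le\sum_iH_{\hat P}(W_1|Y_{1,\sim i},T_{1i}).$$
Whenever $\Pi_i$ is a tiling, regularity implies that $T_{1i}$ determines the cell, and hence $W_1$. By (17), the sum is $o(n)$. Since $\ln M_1=O(n)$, inequality (1) gives $H(W_1|T_1^n)=o(n)$ under the code as well.

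Using $I(W_1;Y_2^n)\to0$, we obtain
$$\ln M_1\le H(T_1^n|Y_2^n)+o(n)\le nH(T_1|Y_2)+o(n).$$
The last step uses concavity, with the entropy computed under the time-averaged input law. The symmetric bound holds under the same law. Every limit point of these laws lies in $\mathcal P^*$, because $\|P_{Y_t^n}-Q_t^n\|\to0$. This proves (b). ∎

**Remark 5.** Let $Y=X+N \bmod m$, where $N$ is a fair bit, $m\ge3$ and $Q$ is uniform. A proper cell of a tiling is a union of arcs. Each maximal arc has even length, since the alternating sum of probabilities along it must vanish. Thus $\tau=\ln(m/2)$ for even $m$ and $\tau=0$ for odd $m$, although the Shannon capacity is $\ln(m/2)$ in both cases.

## VI. Stealth without Secrecy

Finally, suppose that receiver 2 has no message and acts only as a warden. We drop the secrecy requirement and ask for stealth at receiver 2 alone.

**Theorem 4.** Let $K_1$ and $K_2$ have positive entries. The following are equivalent.

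(i) There are single-user codes for $K_1$ with positive rate, vanishing error probability and $D(P_{Y_2^n}\|Q_2^n)\to0$.

(ii) There are such codes with $D(P_{W_1Y_2^n}\|P_{W_1}Q_2^n)\to0$.

(iii) Some $P_{VX}$ with $P_{Y_2}=Q_2$ satisfies $I(V;Y_1)>I(V;Y_2)$.

*Proof.* Hou and Kramer [5, Section III-A] show that codes drawn from $P_{VX}$ achieve every rate below $I(V;Y_1)-I(V;Y_2)$ with the divergence in (ii) tending to zero. Thus (iii) implies (ii), and (ii) clearly implies (i).

Suppose that (iii) fails. We first show that every $P_{VX}$ satisfies
$$I(V;Y_1)-I(V;Y_2)\le C\|P_{Y_2}-Q_2\| \tag{18}$$
for a constant $C$. By Hoffman's bound [25], the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints. We can therefore couple $X$ with an input $X^*$ whose output law under $K_2$ is $Q_2$, in such a way that $\Pr(X^*\ne X)=O(\|P_{Y_2}-Q_2\|)$.

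Entropy is Lipschitz on the output laws of a positive channel. Replacing $X$ by $X^*$ thus changes both mutual informations by $O(\Pr(X^*\ne X))$, uniformly in $V$. For $X^*$ their difference is nonpositive. This proves (18).

Now take any code and put $d_n=D(P_{Y_2^n}\|Q_2^n)$ and $V_i=(Y_1^{i-1},Y_{2,i+1}^n)$. Telescoping gives
$$H(Y_1^n)-H(Y_2^n)=\sum_i\bigl[H(Y_{1i}|V_i)-H(Y_{2i}|V_i)\bigr].$$
Equivalently,
$$D\Bigl(P_{Y_1^n}\Big\|\prod_iP_{Y_{1i}}\Bigr)=D\Bigl(P_{Y_2^n}\Big\|\prod_iP_{Y_{2i}}\Bigr)+\sum_i\bigl[I(V_i;Y_{1i})-I(V_i;Y_{2i})\bigr].$$
The first term on the right and $\sum_iD(P_{Y_{2i}}\|Q_2)$ add up to $d_n$. By (18), Pinsker's inequality and the Cauchy–Schwarz inequality, the right side is at most $d_n+C\sqrt{nd_n}$.

Under (i), this is $o(\sqrt n)$. However, the atoms of each $P_{Y_{1i}}$ are at least the smallest entry of $K_1$. Lemma 1, with $\mathsf Q=\prod_iP_{Y_{1i}}$ and $\epsilon=1/8$, bounds the left side below by a positive multiple of $\sqrt n$. Hence (i) fails. ∎

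**Remark 6.** We have not determined the best constant in Theorem 1, the order of $\Delta$ for channels without a positive column, or the full region $\mathcal C_{\rm eff}$ for channels that are not regular.
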